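# A Short Proof that Robust Agents Learn Causal World Models Under Mediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceriscioli and Mohan [2025] showed that the optimal policies of an agent under distribution shifts determine the causal model of almost every environment, even when the agent's decision affects that environment. We give a short, self-contained proof of their theorem under the same assumptions. The proof follows one quantity, the utility gap between two fixed decisions. Optimal policies reveal this gap, and each unknown conditional probability is the weight that expresses one value of the gap as an average of two others. The same argument covers observed variables, hidden variables and mediators. The only outside result it uses is that a nonzero polynomial vanishes on a set of measure zero.

## 1 Introduction

Imagine a controller that decides whether to heat a greenhouse. Heating changes the temperature, the temperature affects whether seeds germinate, and heating pays off only if they do. We would like to learn from the controller how likely germination is at a given temperature. Hold the temperature fixed and consider three situations: germination is forced, prevented, or left to nature. The advantage of heating in the third situation is a weighted average of its advantages in the first two, and the weight is the probability we want. If the controller's choices reveal these three advantages, they reveal the probability, however complicated the route from germination to profit may be. In this paper we turn this observation into a proof for general environments.

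Richens and Everitt [2024] proved that optimal policies under a rich family of shifts almost always identify a causal model, provided that the decision does not influence the utility through the environment. Ceriscioli and Mohan [2025, Theorem 2] removed this restriction, assuming that the mechanisms directly affected by the decision are known. Theirs is the only proof of the mediated theorem that we know of. It divides the variables into three classes and refers two of them to the earlier proof. For the third, it expands expected utilities in terms of previously recovered probability tables. Related results use other data, such as preferences over interventions [Halpern and Piermont, 2024] or behavior across many goals [Nayebi, 2026].

Our contributions are as follows:

1. We prove the theorem of Ceriscioli and Mohan from two short lemmas and one linear identity, with no classification of the unknown variables and no appeal to the unmediated theorem (Section 3 and Appendix A).
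2. We show that a single mask on the agent's observations suffices, and that none is needed when the agent observes no argument of the utility function (Section 3.2 and Appendix B).

Appendix A.4 compares the proofs and credits the ideas that we reuse.

## 2 Preliminaries

We write $Pa_X$, $Ch_X$ and $Anc_X$ for the parents, children and ancestors of a node $X$. Values are in lower case, and $c_S$ is the restriction of an assignment $c$ to a set $S$.

**Definition 1** (Causal influence diagram [Everitt et al., 2021]). A *causal influence diagram* (CID) $M=(G,P)$ has a directed acyclic graph $G$ on a decision node $D$, a childless utility node $U$, and a finite set $C$ of chance nodes. The decision and the chance variables have finite domains with at least two values. Each $X\in C$ has a conditional probability table (CPT) $P(x\mid pa_X)$. The utility is a real function of $Pa_U$, written $U(d,c)$ for $c\in dom(C)$.

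The agent supplies a policy $\pi(d\mid pa_D)$. The task is *mediated* if a directed path from $D$ to $U$ passes through a chance node.

**Modeling distribution shifts.** We use the same shifts as the two earlier papers.

**Definition 2** (Local interventions and mixtures [Richens and Everitt, 2024]). A *local intervention* $\sigma$ applies a map $f_X:dom(X)\to dom(X)$, possibly the identity, to each chance variable. Under decision $d$, the environment then has distribution

$$P(c\mid do(d);\sigma)=\prod_{X\in C}\ \sum_{x:\,f_X(x)=c_X}P(x\mid pa_X), \tag{1}$$

where $pa_X$ is read from $(c,d)$. Constant maps give the hard interventions $do(S=s)$, abbreviated $do(s)$. A *mixture* $\sum_i q_i\sigma_i$ is a convex combination of local interventions and has distribution $\sum_i q_iP(c\mid do(d);\sigma_i)$.

Under a policy $\pi$, the pair $(c,d)$ has probability $\pi(d\mid pa_D)\,P(c\mid do(d);\sigma)$.

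A shift may also *mask* some parents of $D$, which removes them from the inputs of the policy. Both earlier papers count masking as a local intervention [Richens and Everitt, 2024, Section 2.3; Ceriscioli and Mohan, 2025, Appendix A.2]. Let $\Sigma$ be the set of all mixtures, with or without masking.

**Definition 3** (Optimal policy oracle [Richens and Everitt, 2024]). An *optimal policy oracle* assigns to each $\sigma\in\Sigma$ a policy that maximizes expected utility under $\sigma$. Ties may be broken in any way.

## 3 Identifying Causal Influence Diagrams from a Utility Gap

### 3.1 Assumptions

We keep the assumptions of Ceriscioli and Mohan [2025], with their numbering.

*On causal discovery*

**A1** The CID is faithful and causally sufficient.

*On the structure*

**A2** The variables and their types are known.

**A3** There is one decision node and one utility node.

**A4** We know $Pa_D$ and $Ch_D$, as well as the parents and CPT of every chance node in $Ch_D$.

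**A5** $D\in Pa_U$.

**A6** $C\subseteq Anc_U$.

*On utilities and policies*

**A7** The utility function and its set of arguments $Pa_U$ are known.

**A8** An optimal policy oracle for $\Sigma$ is given.

**A9** No decision maximizes $U(\cdot,c)$ for every $c$.

Call $M'$ a *competitor* of $M$ if it satisfies these assumptions, agrees with $M$ on everything declared known, and shares an optimal policy oracle with $M$. We say that $M$ is *identified* if every competitor has the same graph and CPTs as $M$.

As in the earlier papers, *almost all* refers to Lebesgue measure on the CPT entries and utility values, for each fixed graph and choice of domains. Competitors are not required to avoid the exceptional set.

### 3.2 The gap and the main theorem

From now on, every shift masks exactly $Pa_D\cap Pa_U$. The agent therefore observes

$$O:=Pa_D\setminus Pa_U .$$

For a mixture $\sigma$, a decision $d$ and an observation $o\in dom(O)$, put

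$$V_\sigma(d,o):=\sum_{c:\,c_O=o}P(c\mid do(d);\sigma)\,U(d,c). \tag{2}$$

If $O$ is empty, there is a single empty observation. We do not divide by the probability of $o$, so $V_\sigma$ is linear in the distribution of the environment. The *gap* between two decisions $a\ne b$ is the vector $\Delta(\sigma)$ with coordinates

$$\Delta_o(\sigma):=V_\sigma(a,o)-V_\sigma(b,o),\qquad o\in dom(O). \tag{3}$$

The proof follows the greenhouse example. For one suitable pair $a,b$, the oracle determines the gap under every shift (Lemma 1). Forcing a variable to two different values gives different gaps, as long as a path from it to $D$ or $U$ is left free (Lemma 2). Letting the variable's own mechanism choose between the two values gives an average of these gaps, and the weight is a CPT entry.

**Theorem 1** (Ceriscioli and Mohan [2025, Theorem 2]). *Almost all CIDs satisfying A1–A9 are identified. In particular, the optimal policies $\{\pi^*_\sigma\}_{\sigma\in\Sigma}$ determine the graph $G$ and, for every policy, the joint distribution of $Anc_U$.*

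*Proof.* See Appendix A. □

The original statement also allows prior knowledge of some parents of each chance node, and of all parents of certain nodes. Such knowledge can only remove competitors, so Theorem 1 includes that version.

## 4 Conclusions and Future Work

We proved that optimal behavior under shifts identifies a causal model by following a single utility gap. Mediation adds no step to the argument, because the downstream effect of a variable is read from the oracle and never has to be computed. Each unknown probability is a ratio of differences of gaps (Appendix A.3). This may be a useful starting point for error bounds when the agent is only approximately optimal.

## A Proof of the Main Theorem

### A.1 Setup

We use the standard fact that the zero set of a nonzero real polynomial on $\mathbb R^n$ has Lebesgue measure zero [Okamoto, 1973].

The expected utility of a policy under $\sigma$ is $\sum_o\sum_d\pi(d\mid o)V_\sigma(d,o)$. Hence, at each $o$, an optimal policy puts all its mass on maximizers of $V_\sigma(\cdot,o)$.

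An *exit path* from $X\in C$ is a directed path $X=X_0\to\dots\to X_k$ of chance nodes, with $k\ge0$ and $X_k\in Pa_U\cup Pa_D$. Every chance node has one: by A6, we can follow a directed path toward $U$ and stop just before it first reaches $D$ or $U$.

### A.2 Proof

**Lemma 1** (The oracle determines a gap). *For almost every utility function $U$ satisfying A9, there are decisions $a\neq b$ with the following property. If $M$ has utility $U$ and $M'$ is a competitor, then their gaps satisfy $\Delta(\sigma)=\Delta'(\sigma)$ for every mixture $\sigma$.*

*Proof.* For almost every $U$, each assignment $c$ has a unique best decision. By A9, some two assignments $c^0,c^1$ have different best decisions. The upper envelope of the lines

$$\ell_d(t):=(1-t)\,U(d,c^0)+t\,U(d,c^1)$$

therefore has a corner at some $t^*\in(0,1)$.

If three of the lines met there, the three corresponding points $(U(d,c^0),U(d,c^1))$ would be collinear. Since $c^0$ and $c^1$ differ on $Pa_U$, this is a nontrivial polynomial condition on six separate entries of the utility table. We exclude the finitely many conditions of this form. Then exactly two decisions $a,b$ attain the maximum at $t^*$, and

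$$\ell_a(t)-\ell_b(t)=\lambda(t-t^*)\quad\text{with }\lambda\ne0 .$$

Suppose the gaps for this pair differ. Exchanging the two models if necessary, choose $\sigma$, $o$ and $r$ with

$$\Delta_o(\sigma)<r<\Delta'_o(\sigma).$$

Since $O\cap Pa_U=\emptyset$, we may reset the $O$-coordinates of $c^0$ and $c^1$ to $o$ without changing any line. For small $\varepsilon>0$, the number $t:=t^*-\varepsilon r/\lambda$ lies in $(0,1)$, so we can form the mixture

$$\rho:=\frac{(1-t)\,do(c^0)+t\,do(c^1)+\varepsilon\sigma}{1+\varepsilon}.$$

In each model,

$$(1+\varepsilon)\,V_\rho(d,o)=\ell_d(t)+\varepsilon V_\sigma(d,o).$$

The right side tends to $\ell_d(t^*)$ as $\varepsilon\to0$. So for small $\varepsilon$, in both models, $a$ and $b$ are strictly better at $o$ than every other decision. Subtracting their values gives

$$(1+\varepsilon)\,\Delta_o(\rho)=\varepsilon\,\big(\Delta_o(\sigma)-r\big). \tag{4}$$

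This is negative in $M$, while its counterpart in $M'$ is positive. Under $\rho$, the shared oracle must therefore choose $b$ with certainty at $o$, and also $a$ with certainty at $o$, a contradiction. □

**Lemma 2** (Every variable moves the gap). *For almost all CIDs, the following holds for every pair $a\ne b$ and every exit path $X=X_0\to\dots\to X_k$. If $s$ assigns values to all chance nodes off the path and $x\neq x'$ are values of $X$, then*

$$\Delta(do(s,x))\ne\Delta(do(s,x')).$$

*Proof.* Fix the graph and one of the finitely many choices of $a,b$, the path, $s$, $x$ and $x'$. By (1)–(3), each coordinate of the difference is a polynomial in the CPT entries and utility values. It suffices to find one parameter setting at which the difference is nonzero. This setting need not satisfy A1 or A9.

Label two values of each $X_i$ as $1$ and $0$, taking $x=1$ and $x'=0$ for $X$. For $i\ge1$, let $X_i$ be $1$ if $X_{i-1}=1$ and $0$ otherwise. Whatever the decision, the path is then all ones under $do(s,x)$ and all zeros under $do(s,x')$. Let $o$ be the observation produced by $do(s,x)$, and take

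$$U(d,c):=\begin{cases}\mathbf 1[d=a,\ c_{X_k}=1]&\text{if }X_k\in Pa_U,\\ \mathbf 1[d=a]&\text{if }X_k\in O.\end{cases}$$

By A5, this is a function of $Pa_U$. We have $\Delta_o(do(s,x))=1$. Under $do(s,x')$, either the utility is zero or the observation differs from $o$, so $\Delta_o(do(s,x'))=0$. □

**Theorem 1** (restated). *Almost all CIDs satisfying A1–A9 are identified.*

*Proof.* Let $M$ lie outside the null sets of the two lemmas, take $a,b$ from Lemma 1, and let $M'=(G',P')$ be a competitor. The parents of $D$ and of $U$ agree in the two models by A4 and A7. Suppose some chance node has different parents or a different CPT in $M'$. Let $X$ be the last such node in a topological order of $G$. By A4, $D$ is not a parent of $X$ in either graph.

Take an exit path $X=X_0\to\dots\to X_k$ in $G$, and let $S$ be the set of chance nodes off it. The nodes $X_1,\dots,X_k$ come after $X$, so they have the same parents in both models. The path therefore also lies in $G'$. By acyclicity, $S$ contains all parents of $X$ in both graphs.

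Fix $s\in dom(S)$ and $x\in dom(X)$. Let $p$ and $p'$ be the probabilities that the two CPTs of $X$ give to $x$ when the parent values are read from $s$. Choose $x'\ne x$. Let $\tau$ be the local intervention that sets $S=s$, keeps the value $x$ of $X$, and sends every other value of $X$ to $x'$. Under $\tau$, whenever $c_S=s$, the factor for $X$ in (1) is

$$p\,\mathbf 1[c_X=x]+(1-p)\,\mathbf 1[c_X=x'].$$

All other factors are the same as under $do(s,x)$ and $do(s,x')$. Since $p$ does not depend on the decision,

$$\Delta(\tau)=p\,\Delta(do(s,x))+(1-p)\,\Delta(do(s,x')). \tag{5}$$

The same identity holds in $M'$ with $p'$ in place of $p$, and by Lemma 1 it involves the same three vectors. Subtracting,

$$(p-p')\,\big[\Delta(do(s,x))-\Delta(do(s,x'))\big]=0 .$$

Lemma 2 gives $p=p'$.

The two CPTs of $X$ thus define the same function of $(x,s)$. In each model, the parents of $X$ are exactly the coordinates of $s$ on which this function depends. Indeed, a parent ignored by the CPT would be independent of $X$ given the other parents, contrary to faithfulness. So $X$ has the same parents and CPT in both models, which contradicts its choice.

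Hence $G'=G$ and all CPTs agree. Their product with any policy gives the same joint distribution on $Anc_U=C\cup\{D\}$. □

### A.3 Reconstructing the model

The proof also shows how to recover the model. Every gap coordinate lies in $[-B,B]$, where $B:=2\max|U|$. A single $\varepsilon$, chosen from $U$ alone, therefore works in Lemma 1 for all $\sigma$ and all $|r|\le B$. By (4), one query certifies either $\Delta_o(\sigma)\ge r$ or $\Delta_o(\sigma)\le r$, so bisection converges to $\Delta_o(\sigma)$.

Given the exact gaps, start from the known edges and mark the children of $D$ as finished. Repeatedly choose an unfinished chance node with an exit path made of known edges, including the final edge into $D$ or $U$. The last unfinished node in a topological order always has one. By (5), its CPT entries are

$$p=\frac{\Delta_o(\tau)-\Delta_o(do(s,x'))}{\Delta_o(do(s,x))-\Delta_o(do(s,x'))},$$

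where Lemma 2 provides a coordinate $o$ with nonzero denominator. Read off its parents from the dependence on $s$, and mark it as finished.

### A.4 Comparison to Ceriscioli and Mohan [2025]

Several devices above come from Richens and Everitt [2024] and are also used by Ceriscioli and Mohan [2025]. These are mixing with hard interventions to locate a change of decision, collapsing a variable to two values, fixing the variables off a path, and working backward along that path. Measuring a probability against a known lottery is classical [Anscombe and Aumann, 1963], and Nayebi [2026] uses it to recover predictive states. Proving a generic property from a single parameter setting, as in Lemma 2, is the method that Meek [1995] used for faithfulness.

The simplification comes from three changes.

First, the pair $a,b$ is fixed once. In Lemma 2 of Ceriscioli and Mohan, the pair of decisions depends on the shift, and the argument relies on their Lemma 1, which proves generic uniqueness of the optimal decision under each local intervention. Our Lemma 1 places conditions only on the utility table, and its gaps can be compared across shifts.

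Second, this comparison lets us obtain the downstream effect of $X$ from the oracle. Their proof computes that effect as a nested sum $\beta$ of products of recovered CPTs. In (5), two more values of the gap take the place of these sums. Our Lemma 2 proves the nonvanishing that any such formula needs, the analogue of $\beta(x)\ne\beta(x')$ in their Equation 6.

Third, the gap is indexed by observations and is not normalized. It therefore responds to parents of $D$ in the same way as to parents of $U$, and an exit path may pass freely through descendants of $D$. This merges their three classes of nodes, including the two that they treat by reference to Richens and Everitt.

## B The Role of Masking and of Generic Utilities

We inherited two conventions from the earlier papers. Neither can be dropped from the theorem.

**Masking.** Let $C=\{X\}$, with edges $X\to D$, $X\to U$ and $D\to U$, and take any utility satisfying A9. Without masking, a policy that maximizes $U(\cdot,x)$ on observing $x$ is optimal under every shift and every distribution of $X$. That distribution is therefore not identified. Our proof masks only $Pa_D\cap Pa_U$, so it needs no masking when this set is empty.

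**Generic utilities.** Let $X$ and $Y$ be unobserved binary variables without parents, let $D$ be binary, and put $U(d,x,y)=\mathbf 1[d=x]+y$. This utility satisfies A9. Under every shift, the term $y$ adds the same amount to the value of both decisions, so the distribution of $Y$ is never identified. The exceptional set must therefore be allowed to exclude some utility functions, and not only some CPTs.
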